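# A Note on Least Generalizations of Clauses

Claude

*Autonomous unpublished manuscript*

Plotkin (1970, theorem 3) proved that a non-empty finite set of clauses has a least generalization under subsumption. He also determined when it is non-empty, and gave an algorithm which finds it for two clauses. This note gives a short proof of the whole theorem, including the correctness of his algorithm under every choice that it leaves open.

The idea of the existence proof can be seen from the clauses

$$\mathit{Person}(\mathit{ann})\supset \mathit{Woman}(\mathit{mother}(\mathit{ann})),$$
$$\mathit{Person}(\mathit{bob})\supset \mathit{Woman}(\mathit{mother}(\mathit{bob})).$$

Name each pair of terms occurring here by a variable, say $x$ for $(\mathit{ann},\mathit{bob})$ and $y$ for $(\mathit{mother}(\mathit{ann}),\mathit{mother}(\mathit{bob}))$. A literal in these variables has a first reading and a second reading. Keep *every* literal whose first reading is in the first clause and whose second reading is in the second. The result is

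$$\neg\mathit{Person}(x)\vee\mathit{Woman}(\mathit{mother}(x))\vee\mathit{Woman}(y).$$

The last literal is redundant. By tolerating such literals we avoid ever having to find the best generalization of two terms.

That is where the work lies in the usual proofs. Plotkin first establishes least generalizations of terms and literals, which were also found by Reynolds (1970). He then proves a lemma about their subterms, and uses it to show that substitutions obtained for separate literals agree. The shortest proof known to us uses instead the recursion of Huet (1976), expounded by Lassez, Maher and Marriott (1988). One defines an operation on pairs of terms, shows by induction that its value generalizes both arguments, and shows by a second induction that it commutes with substitution. One then applies it to all compatible pairs of literals. To obtain Plotkin's full statement one must also identify the result with the output of his algorithm. For later work see Cerna and Kutsia (2023), and for a recent correctness proof of a rule-based algorithm on terms see Ayala-Rincón et al. (2026).

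Our proof does not pass through least generalizations of terms or literals. Existence comes from a single definition, with no recursion and no comparison of terms. Correctness of the algorithm comes from a single invariant, which gives at once that the output is a generalization and that it is least.

Both arguments have antecedents. Naming pairs by variables and intersecting inverse images is the method of universal substitutions of Burghardt (2005, lemma 7 and theorem 9), which develops work of Heinz (1995). Burghardt uses it to describe, by grammars, the usually infinite sets of generalizations modulo equations, and he also gives an equational extension of Plotkin's theorem. Our observation is that without equations the intersection is finite, and is itself the required clause. When all terms are variables it is the familiar direct product of relational structures. A related finiteness argument, for generalization under implication, is used by Nienhuys-Cheng and de Wolf (1996). Our one lemma is a uniform version of Plotkin's lemma 1.4, with the same substitutions, and we prove it in full. The point is that these substitutions do not depend on the word being generalized, so they serve for all the literals of a clause together.

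## PRELIMINARIES

We keep Plotkin's terminology. There are infinitely many variables, and each function or predicate letter has a fixed number of arguments. Constants are function letters with no arguments. A predicate letter together with its sign counts as one symbol, and literals beginning with the same symbol are *compatible*.

Terms and literals are both called *words*. A *place* in a word is a node of its formation tree, specified by the sequence of argument numbers leading to it. Substitutions are written on the right, and $\{t|x\}$ puts $t$ for $x$.

A *clause* is a finite set of literals. We write $E\leqslant C$ if $E\alpha\subseteq C$ for some substitution $\alpha$. Let $S=\{C_1,\ldots,C_q\}$ be a set of clauses, with $q\geqslant1$.

* A *generalization* of $S$ is a clause $E$ with $E\leqslant C_i$ for all $i$.
* A generalization $C$ is *least* if $E\leqslant C$ for every generalization $E$.
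* A *selection* from $S$ is a tuple $(L_1,\ldots,L_q)$ of compatible literals with $L_i\in C_i$.

The conditions that $q\geqslant 1$ and that a selection be compatible are tacit in Plotkin's statement, and his proof uses both. Since least generalizations of $S$ subsume one another, either all of them are empty or none is.

## WORDS

Fix a variable $x$ and two terms $t_1,t_2$ which begin with different symbols. (A variable begins with itself.) For a pair of words $(V_1,V_2)$, let

$$(V_1,V_2)'$$

be the pair obtained by writing $x$ in both words at every place where $V_1$ has $t_1$ and $V_2$ has $t_2$. This is unambiguous, for $t_1$ is not a proper subterm of itself and so no such place lies below another.

*Lemma*

For any substitutions $\alpha_1,\alpha_2$ there are substitutions $\beta_1,\beta_2$ such that, for every word $W$,

$$(W\alpha_1,W\alpha_2)'=(W\beta_1,W\beta_2).$$

*Proof.* For each variable $y$ put $(y\beta_1,y\beta_2)=(y\alpha_1,y\alpha_2)'$. Only finitely many variables are moved, since $(y,y)'=(y,y)$.

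Wherever $W$ has a symbol other than a variable, both $W\alpha_1$ and $W\alpha_2$ have that symbol, so no replacement is made at that place. Every replacement is therefore made at or below an occurrence in $W$ of some variable $y$. At such an occurrence the two words have $y\alpha_1$ and $y\alpha_2$, and the replacements turn these into $y\beta_1$ and $y\beta_2$. ∎

## CLAUSES

A *clash* in a pair of literals is a place, present in both, at which they have terms beginning with different symbols.

*Theorem* (Plotkin)

(a) Every non-empty finite set $S$ of clauses has a least generalization. It is non-empty iff $S$ has a selection.

(b) For any clauses $C_1,C_2$, every run of the following algorithm halts, and its output is a least generalization of $\{C_1,C_2\}$.

1. Let $R$ be a list of all the selections $(L_1,L_2)$, where $L_1\in C_1$ and $L_2\in C_2$.
2. If no pair in $R$ has a clash, output the set $C$ of first members of the pairs and stop.
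3. Otherwise let $t_1,t_2$ be the terms at any one clash, and let $x$ be any variable not occurring in $R$. Replace each pair $(V_1,V_2)$ in $R$ by $(V_1,V_2)'$, and return to stage 2.

Plotkin stores $R$ as two literals of the form $P(f_1(\ldots),\ldots,f_n(\ldots))$, with $f_l$ standing for the signed predicate letter of the $l$th selection, and applies his algorithm for words to them. No clash occurs at $P$ or at an $f_l$, so the runs of his algorithm are exactly those described here. He also records two substitutions, which do not affect the output.

*Proof of* (a). Let $S=\{C_1,\ldots,C_q\}$, and let $T$ be the finite set of terms occurring in $S$, subterms included. Take distinct variables $z_u$, one for each tuple $u=(u_1,\ldots,u_q)$ in $T^q$, and let $\pi_i$ be the substitution sending each $z_u$ to $u_i$. Put

$$G=\{\,L \mid L \text{ is a literal with variables among the } z_u,\text{ and } L\pi_i\in C_i \text{ for all } i\,\}.$$

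A member $L$ of $G$ is no longer than $L\pi_1$, which is in $C_1$, and each of its symbols is a $z_u$ or occurs in $C_1$. So $G$ is finite. As $G\pi_i\subseteq C_i$ for all $i$, it is a generalization of $S$.

Let $E$ be any generalization, with $E\alpha_i\subseteq C_i$. For each variable $y$ of $E$ the terms $y\alpha_i$ are in $T$, so we may put

$$y\gamma=z_{(y\alpha_1,\ldots,y\alpha_q)}.$$

Then $L\gamma\pi_i=L\alpha_i\in C_i$ for every $L$ in $E$ and every $i$. Thus $E\gamma\subseteq G$, and $G$ is least.

If $L$ is in $G$, then $(L\pi_1,\ldots,L\pi_q)$ is a selection. Conversely, if the literals of a selection begin with the symbol $\varphi$, then $\{\varphi(y_1,\ldots,y_k)\}$, with distinct variables $y_j$, is a generalization of $S$. It subsumes $G$, so $G$ is non-empty. ∎

*Proof of* (b). At stage 3 the places of replacement receive $x$ on both sides, the places below them disappear, and all other places keep their symbols. So the number of clashes falls, and the algorithm halts. The pairs remain compatible throughout. Compatible literals without a clash agree symbol for symbol from the root down, so the final list consists of the pairs $(L,L)$ with $L$ in $C$.

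Say that a clause $E$ *fits* $R$ if there are substitutions $\alpha_1,\alpha_2$ such that

$$(L\alpha_1,L\alpha_2)\text{ is in }R\quad\text{for every }L\text{ in }E.$$

Suppose stage 3 changes $R$ to $R'$. If $E$ fits $R$, then it fits $R'$ by the lemma. If $E$ fits $R'$ by means of $\beta_1,\beta_2$, then it fits $R$ by means of $\beta_1\{t_1|x\},\ \beta_2\{t_2|x\}$, because $x$ does not occur in $R$ and so putting $t_i$ for $x$ on the $i$th side undoes the replacement. Hence the same clauses fit $R$ throughout the run.

At the start, $E$ fits $R$ iff $E\leqslant C_1$ and $E\leqslant C_2$, since two instances of a literal are always compatible. At the end, $E$ fits $R$ iff $E\leqslant C$. Therefore, for every clause $E$,

$$E\leqslant C\quad\text{iff}\quad E\leqslant C_1\text{ and }E\leqslant C_2.$$

Taking $E=C$ shows that $C$ is a generalization, and the implication from right to left shows that it is least. ∎

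## AN EXAMPLE

Let $a,b,c$ be constants, and let

$$C_1=\{\neg Q(a),\ P(f(a),g(a))\},\qquad C_2=\{\neg Q(b),\ \neg Q(c),\ P(f(b),h(b))\}.$$

There are three selections. Each row below shows $R$ at one point in a run.

| Replacement | First pair | Second pair | Third pair | Clashes |
|---|---|---|---|---|
| none yet | $\neg Q(a),\ \neg Q(b)$ | $\neg Q(a),\ \neg Q(c)$ | $P(f(a),g(a)),\ P(f(b),h(b))$ | 5 |
| $x$ for $a,b$ | $\neg Q(x),\ \neg Q(x)$ | $\neg Q(a),\ \neg Q(c)$ | $P(f(x),g(x)),\ P(f(x),h(x))$ | 2 |
| $y$ for $a,c$ | $\neg Q(x),\ \neg Q(x)$ | $\neg Q(y),\ \neg Q(y)$ | $P(f(x),g(x)),\ P(f(x),h(x))$ | 1 |
| $w$ for $g(x),h(x)$ | $\neg Q(x),\ \neg Q(x)$ | $\neg Q(y),\ \neg Q(y)$ | $P(f(x),w),\ P(f(x),w)$ | 0 |

The output is

$$C=\{\neg Q(x),\ \neg Q(y),\ P(f(x),w)\}.$$

The first step makes a replacement underneath the clash of $g$ with $h$. Plotkin's algorithm allows this, although Huet's recursion never does it. The invariant covers such steps without a separate case.

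For the construction in (a), write $x,y,v,w$ for the variables naming $(a,b)$, $(a,c)$, $(f(a),f(b))$ and $(g(a),h(b))$. Then $G=C\cup\{P(v,w)\}$. The two answers are equivalent, as $C\subseteq G$ and $G\{f(x)|v\}=C$.

## FURTHER RESULTS

Plotkin's result on words, from which he derived the theorem on clauses, is now a special case. Given two compatible literals, apply (b) to the corresponding one-literal clauses. There is just one selection, so the output is a single literal, and it is their least generalization. Two terms are handled by placing each under the same unary predicate letter, and a non-empty finite set of terms, or of compatible literals, by repetition.

The clause $G$ can be larger than the output of the algorithm, and we do not propose it for computation. Its extra literals do give it a stronger property: the proof of (a) maps every generalization of $S$ into $G$ by a substitution which sends variables to variables. The algorithm's output need not have this property. In the example, no such substitution maps the generalization $\{P(v,w)\}$ into $C$.
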